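# Learning a Censored Neuron at Any Censoring Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression with a censored neuron, $y=\max\{c,\ w^*\cdot x+e\}$ with $x\in\mathbb R^d$, where the noise law may depend on the covariates and only one of its conditional quantiles is specified. The model contains Powell's censored quantile regression and ReLU regression with Massart noise. Powell showed that $w^*$ is identified once the covariates have second moment at least $\lambda I$ on the unknown region where the target is active with a margin. His estimator, however, solves a nonconvex program.

We give an algorithm that recovers $w^*$ under this condition, at every censoring rate and for continuous or discrete covariates. If $w^*\cdot x\ge c-B$, in units of the margin, then for a fixed noise parameter and large $d$ it reaches accuracy $\epsilon$ in time $d^{O(\sqrt B\log(2/\lambda))}+O(d^2/(\lambda\epsilon)^2)$. An exponential tail can replace the bound $B$, with a larger exponent. Under Massart noise the recovery is exact. We also prove that the exponent $\sqrt B\log(1/\lambda)$ is optimal for statistical query algorithms up to a factor $\log B$. The algorithm is primal-dual, and its analysis needs sharpness under only one hidden reweighting of the data.

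## 1 Introduction

Many responses are recorded only above a known threshold, such as a detection limit or zero expenditure. One then observes $(x,c,y)$ with $y=\max\{c,w^*\cdot x+e\}$, a ReLU with noise inside the activation. For independent Gaussian noise, maximum likelihood reduces to a convex program, but it can be inconsistent under other noise laws. Powell [Pow84, Pow86] required instead that the conditional $\tau$-quantile of $e$ be zero, and proposed to solve

$$\min_{w}\ \sum_{i=1}^N \ell_\tau\big(y_i-\max\{c_i,w\cdot x_i\}\big),\qquad \ell_\tau(a)=a\,(\tau-\mathbb I\{a\le0\}).\tag{1}$$

His identification condition asks that the covariates be nondegenerate where $w^*\cdot x$ exceeds $c$ by a margin. Almost all of the responses may be censored.

Problem (1) is nonconvex, and it is flat wherever $w$ predicts censoring on every sample. Established methods search locally, use integer programming, estimate a function of $d$ variables nonparametrically, or add modeling assumptions that locate the active region [Buc94, Fit97, Zhu18, BH98, CH02, Por03].

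The same obstacle appears in learning theory. Diakonikolas, Park and Tzamos [DPT21] recover a ReLU exactly under Massart noise, provided that *every* homogeneous halfspace carries nondegenerate mass. This fails whenever the neuron has a bias term or the features are positive, and they ask what can be learned efficiently when it fails. Both lines of work lead to one question:

> *At what computational cost can a censored neuron be learned if nondegeneracy holds only on the active region of the target?*

We take our approach from distributionally robust optimization. Li, Karmalkar, Diakonikolas and Diakonikolas [LKDD24] learn a neuron while assuming sharpness only under an unknown reweighting of the data. A dual variable with a $\chi^2$ penalty stands in for that reweighting, and the curvature of the penalty pays for the mismatch. Our problem has no distribution shift, but Powell's condition also concerns one unknown reweighting. We therefore introduce an adversarial reweighting on purpose and use it to locate the active region.

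Appendix A discusses earlier work and the origins of our other tools.

### 1.1 Problem Setup

One definition covers both noise models.

**Definition 1.1 (Censored Neuron).** Let $\tau\in(0,1)$, $\kappa\in(0,1/2]$ and $W\ge1$ be known, and let $\|w^*\|\le W$. Nature draws i.i.d. tuples $(x_i,c_i,e_i^-,e_i^+)$ with $-\infty\le e_i^-\le e_i^+\le\infty$ such that, for all $a>0$,

$$\Pr[e^+\le a\mid x,c]\ge\tau+\kappa\min\{a,1\},\qquad \Pr[e^-\le -a\mid x,c]\le\tau-\kappa\min\{a,1\}.\tag{2}$$

An adversary who sees all the tuples picks real numbers $e_i\in[e_i^-,e_i^+]$. The learner receives $(x_i,c_i,y_i)$, where $y_i=\max\{c_i,w^*\cdot x_i+e_i\}$.

There are two main special cases.

- **Quantile model.** Here $e^-=e^+$. Condition (2) holds if the noise has conditional $\tau$-quantile zero and conditional density at least $\kappa$ on $[-1,1]$.
- **Massart model** [DPT21]. Here $c=0$ and $\tau=1/2$. Independently of $x$, we have $e^\pm=\pm\infty$ with probability $\eta<1/2$, and $e^\pm=0$ otherwise. Thus $\kappa=1/2-\eta$. Negative corrupted labels are first replaced by zero.

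The constant $1$ in (2) fixes the unit of the response, and it will also be Powell's margin. A known margin $\gamma$ is handled by dividing $c$, $y$ and $w^*$ by $\gamma$.

**Definition 1.2 (Error and Depth).** Write $t_w=w\cdot x-c$ and $t^*=t_{w^*}$. Define

$$\mathrm{err}(w)=\mathbb E\big[\min\{(t_w-t^*)^2,1\}\ \mathbb I\{t_w>0\text{ or }t^*\ge1\}\big],\qquad B_k=\max\big\{1,\ \mathbb E[(-t^*)_+^{2k}]^{1/(2k)}\big\}.$$

The error is at least the probability that the predictions $\max\{c,w\cdot x\}$ and $\max\{c,w^*\cdot x\}$ differ by $1$ or more. The *depth* $B_k$ measures how far the target falls below the censoring point. It involves a single direction and a single tail.

**Problem 1.3.** Given $\epsilon\in(0,1)$ and samples from a censored neuron, find $\hat w$ with $\mathrm{err}(\hat w)\le\epsilon$. Under Powell's condition $\mathbb E[xx^\top\mathbb I\{t^*\ge1\}]\succeq\lambda I$, find $\hat w$ with $\|\hat w-w^*\|\le\epsilon$.

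### 1.2 Main Result

**Theorem 1.4 (Main Theorem, Informal).** *Assume bounded third moments, Powell's condition, and $t^*\ge-B$ with $B\ge1$. Let $k=O(\sqrt B\log(1/(\kappa\lambda)))$.*

1. *In the quantile model, $w^*$ can be estimated to accuracy $\epsilon$ in time $(dW/(\kappa\lambda))^{O(k)}+O(d^2/(\kappa\lambda\epsilon)^2)$.*
2. *In the Massart model, $w^*$ can be found exactly in time $(dW/(\kappa\lambda))^{O(k)}$.*
3. *For large $B$ and $\lambda\le B^{-24}$, statistical query (SQ) algorithms need complexity $d^{\Omega(\sqrt B\log(1/\lambda)/\log B)}$, even for constant $\kappa$.*

For fixed $B,\kappa,\lambda$ the running time is polynomial, whatever the censoring rate. To our knowledge, no earlier algorithm for (1) or its alternatives has this guarantee for general covariates and a single specified quantile. Part 2 needs only the target's halfspace to be nondegenerate, so it covers biased ReLUs.

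The depth need not be bounded. Put $L=\log(1/(\kappa\lambda))$. If $(-t^*)_+$ is subgaussian at scale $B$, one can take $k=O(B^{2/3}L^{4/3})$. If it is subexponential at scale $B$, one can take $k=O(BL^2)$. Without any rank condition we still obtain $\mathrm{err}(\hat w)\le\epsilon$, with $\epsilon$ replacing $\lambda$. This gives a proper learner in the non-identifiable case raised in [DPT21].

The depth bound is our one addition to Powell's conditions, and some such addition is needed. Our lower bound includes instances where $W$, $1/\kappa$ and $1/\lambda$ are polynomial in $d$ and the SQ complexity is $2^{\Omega(d^{1/4})}$.

### 1.3 Technical Overview

**Sharpness under a Hidden Reweighting.** The natural vector field is $(\mathbb I\{y\le\max\{c,w\cdot x\}\}-\tau)x$. Its conditional mean has nonnegative correlation with $w-w^*$, except where both neurons are inactive. There the censoring probability can be anything above $\tau$, and the field can point the wrong way. The gradient of (1) discards every sample on which $w$ is inactive. That removes the bias, but it can remove all of the signal too.

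The ideal weight is $\mathbb I\{t^*>0\}$. We may use any nonnegative weight that is small for $t^*\le0$ and at least $1$ for $t^*\ge1$. Since overshooting is harmless, a squared Chebyshev polynomial of degree about $\sqrt B\log(1/(\kappa\epsilon))$ suffices. This is our target reweighting.

**Primal-Dual Algorithm.** We split the correlation of the weighted field with $w-w^*$ into two parts. One is unobservable but nonnegative in expectation. The other is an observable loss. The dual player maximizes this loss over sums of squares of polynomials, with a quadratic penalty. Its response is the positive part of a matrix, much as the $\chi^2$ response in [LKDD24] is the positive part of a shifted loss.

Comparison with the target reweighting shows that the dual player restores the sharpness that the current iterate misses. The penalty absorbs the sampling error in the unobservable part. The dual variable need not converge to the target.

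**Hiding the Active Region.** For the lower bound, the neuron is active when $b$ hidden blocks of $m$ random bits are nearly balanced. The depth is $m^2$, and $\lambda=m^{-O(b)}$. We show that any function of the block sums on this region extends, with very small values elsewhere, to a function with no Fourier terms of degree below $\Omega(mb)$. A little Massart noise therefore hides the region from all low-degree moments.

## 2 Preliminaries

**Notation.** We write $a_+=\max\{a,0\}$ and $\mathcal B(W)=\{w:\|w\|\le W\}$. The symbol $\hat{\mathbb E}$ denotes the average over $N$ samples. Matrices carry the Frobenius inner product, with norm $\|\cdot\|_F$. For symmetric $M$, the matrix $M_+$ is its projection onto the positive semidefinite cone. Running times count arithmetic operations, and an eigendecomposition or a linear program is charged a polynomial in its size.

### 2.1 Distributional Assumptions

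Prediction needs only a normalization.

**Assumption 2.1 (Scale).** $\mathbb E\|x\|^2\le d$.

Parameter recovery uses the following condition, which implies Assumption 2.1 and $\lambda\le1$.

**Assumption 2.2 (Powell's Condition).** $\mathbb E|\theta\cdot x|^3\le1$ for every unit vector $\theta$, and $\mathbb E[xx^\top\mathbb I\{t^*\ge1\}]\succeq\lambda I$.

### 2.2 Auxiliary Facts

Given $\epsilon$ and a degree $k$, set

$$h=\frac{\kappa\epsilon}{700},\qquad R=\sqrt{d/h},\qquad K=(6W^2R^2)^k,\qquad \nu=\frac h{K^2},\qquad \xi=\frac{h^2}K.$$

Let $Z=\mathbb I\{\|x\|\le R,\ c\le WR\}$ and

$$\phi=\mathbb I\{\|x\|\le R,\ |c|\le WR\}\ \bar z^{\otimes k},\qquad \bar z=\frac1{\sqrt3}\Big(1,\ \frac xR,\ \frac c{WR}\Big).$$

Then $\|\phi\|\le1$, and $\phi=0$ whenever $Z=0$. A matrix $Q\succeq0$ defines a nonnegative weight $q=\phi^\top Q\phi$. Since $\hat{\mathbb E}q^2\le\|Q\|_F^2$, a penalty on $\|Q\|_F^2$ controls the second moment of the weights, as a $\chi^2$ penalty does. The next lemma is proved in Appendix B.

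**Lemma 2.3 (Target Reweighting).** *If $k\ge\sqrt{B_k}\ln(8/h)$, there is $Q^*\succeq0$ with $\|Q^*\|_F\le K$ such that $q^*=\phi^\top Q^*\phi$ satisfies*

$$q^*\ge1\ \text{ on }\{t^*\ge1,\ \phi\ne0\},\qquad \mathbb E[q^*\,\mathbb I\{t^*\le0\}]\le h.$$

For $w\in\mathcal B(W)$, define

$$u_w=(-t_w)_+,\qquad r_w=(t_w)_+-t^*,\qquad \rho_w=\frac{u_w}{h+u_w},$$

$$s_w=\mathbb I\{y\le\max\{c,w\cdot x\}\}-\tau,\qquad g=\tau-\mathbb I\{y=c\}.$$

Thus $\rho_w$ is a soft indicator that $w$ is inactive. The adversary influences $s_w$ and $g$, so we compare them with quantities it cannot influence. Put $g^-=\tau-\mathbb I\{e^-\le-t^*\}$ and

$$\Lambda(r)=\begin{cases}\int_0^r(\mathbb I\{e^+\le a\}-\tau)\,da,&r\ge0,\\[2pt] \int_0^{-r}(\tau-\mathbb I\{e^-\le-a\})\,da,&r<0.\end{cases}$$

**Fact 2.4.** *On every sample, $s_wr_w\ge\Lambda(r_w)$ and $g\ge g^-$. For fixed $w$,*

$$\mathbb E[\Lambda(r_w)\mid x,c]\ge\frac\kappa2\min\{r_w^2,1\},\qquad \mathbb E[g^-\mid x,c]\ge\kappa\,\mathbb I\{t^*\ge1\}-\mathbb I\{t^*\le0\}.$$

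*Proof.* We have $s_w=\mathbb I\{e\le r_w\}-\tau$ and $g=\tau-\mathbb I\{e\le-t^*\}$. If $0\le a\le r_w$, then $e^+\le a$ implies $e\le r_w$. If $0\le a\le-r_w$, then $e\le r_w$ implies $e^-\le-a$. Integrating over $a$ gives the first claim, and $e^-\le e$ gives the second. The conditional bounds follow from (2) and $g^-\ge-1$. ∎

Appendix C proves the uniform bound that we need.

**Lemma 2.5 (Concentration).** *There is $N_1=(dW/(\kappa\epsilon))^{O(k)}$ such that, for $N\ge N_1$, the following holds with probability at least $0.99$. For all $w\in\mathcal B(W)$, the empirical mean of each of*

$$Z(1-\rho_w)\Lambda(r_w),\qquad (1-\rho_w)\Lambda(r_w)\,\phi\phi^\top,\qquad \rho_wg^-\phi\phi^\top$$

*is within $\xi$ of its expectation, in absolute value or Frobenius norm.*

## 3 Algorithm and Convergence Analysis

The algorithm alternates a closed-form dual response with a projected primal step.

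> **Algorithm 1.** Input: $\tau,\kappa,W,\epsilon,k$ and $N$ samples.
>
> Set $\bar G=RK^2/h^2$, $\ \alpha=h/\bar G^2$, $\ J=\lceil(W\bar G/h)^2\rceil$ and $w_1=0$.
>
> For $j=1,\dots,J$, with $w=w_j$:
>
> 1. Form $M_w=\hat{\mathbb E}[\rho_w\,g\,\phi\phi^\top]$.
> 2. Set $Q_w=\arg\max_{Q\succeq0}\{\langle Q,M_w\rangle-\nu\|Q\|_F^2\}=(M_w)_+/(2\nu)$.
> 3. Form $G_w=\hat{\mathbb E}\Big[\dfrac{hZ+\phi^\top Q_w\phi}{h+u_w}\ s_w\,x\Big]$.
> 4. Let $w_{j+1}$ be the projection of $w-\alpha G_w$ onto $\mathcal B(W)$.
>
> Return $w_j$ for a uniformly random $j\in\{1,\dots,J\}$.

**Theorem 3.1 (Main Theorem).** *Let the samples follow Definition 1.1.*

*(a) Suppose Assumption 2.1 holds and $k\ge\sqrt{B_k}\ln(5600/(\kappa\epsilon))$. Using $(dW/(\kappa\epsilon))^{O(k)}$ samples and time, Algorithm 1 returns $\hat w$ with $\mathrm{err}(\hat w)\le\epsilon$ with probability at least $0.95$.*

*For the remaining parts, suppose Assumption 2.2 holds and $k\ge C\sqrt{B_k}\ln(1/(\kappa\lambda))$, where $C$ is a sufficiently large absolute constant. Write $N_0=(dW/(\kappa\lambda))^{O(k)}$.*

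*(b) In the quantile model, $N_0+O(d/(\kappa\lambda\epsilon)^2)$ samples and $N_0+O(d^2/(\kappa\lambda\epsilon)^2)$ time suffice to find $\hat w$ with $\|\hat w-w^*\|\le\epsilon$, with probability at least $0.9$.*

*(c) In the Massart model, $N_0$ samples and time suffice to find $w^*$ exactly, with probability at least $0.9$.*

An SQ algorithm [Kea98] may ask for $\mathbb Ef(x,c,y)$, where $|f|\le1$, and receives an answer within a given tolerance.

**Theorem 3.2 (SQ Lower Bound).** *There are absolute constants $B_0,c_0>0$ such that the following holds for all $B\ge B_0$, all $0<\lambda\le B^{-24}$, and infinitely many $d$. There is a family of Massart instances with i.i.d. labeled examples, $\eta=0.01$, $W=4\sqrt B$ and $t^*\ge-B$, all satisfying Assumption 2.2. Suppose an algorithm makes $n_q$ queries of tolerance $\Delta$ and, on each instance, finds $w^*$ to accuracy $\lambda$ with probability at least $1/2$. Then*

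$$n_q/\Delta^2\ \ge\ d^{\,c_0\sqrt B\,\ln(1/\lambda)/\ln B}.$$

To prove Theorem 3.1(a), we bound the quantity

$$\mathrm{Gap}(w)=G_w\cdot(w-w^*)$$

from both sides. It need not be nonnegative, so most of the work is in the lower bound.

**Organization.** Sections 3.1 and 3.2 give the two bounds, and Section 3.3 combines them. Parts (b) and (c) add a local step, analyzed in Appendix D. Theorem 3.2 is proved in Appendix E.

### 3.1 Lower Bound on the Gap Function

**Lemma 3.3 (Gap Lower Bound).** *Under the hypotheses of Theorem 3.1(a) and on the event of Lemma 2.5, every $w\in\mathcal B(W)$ satisfies*

$$\mathrm{Gap}(w)\ge\frac\kappa2\,\mathrm{err}(w)-6h.$$

*Proof.* Drop the subscript $w$ from $u,r,\rho,s,M,Q$, and put $q=\phi^\top Q\phi$. We have $(w-w^*)\cdot x=r-u$, and $s=-g$ whenever $u>0$. Hence $s\,(w-w^*)\cdot x=sr+gu$. Since $h/(h+u)=1-\rho$,

$$\mathrm{Gap}(w)=\hat{\mathbb E}[Z(1-\rho)sr]+\frac1h\hat{\mathbb E}[q(1-\rho)sr]+h\,\hat{\mathbb E}[Z\rho g]+\langle Q,M\rangle.\tag{3}$$

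By Fact 2.4 and Lemma 2.5, the first term is at least

$$\frac\kappa2\,\mathbb E[Z(1-\rho)\min\{r^2,1\}]-\xi.$$

The second term is at least $h^{-1}\langle Q,\hat{\mathbb E}[(1-\rho)\Lambda(r)\phi\phi^\top]\rangle$. By Fact 2.4, the population version of this matrix is positive semidefinite. As $Q\succeq0$, Lemma 2.5 bounds the second term below by $-\xi\|Q\|_F/h$.

The third term is at least $-h$.

For the fourth term, we compare the dual response with the target reweighting. The optimality of $Q$ and the bound $\nu\|Q^*\|_F^2\le h$ give

$$\langle Q,M\rangle\ge\nu\|Q\|_F^2+\langle Q^*,M\rangle-h.$$

If $Z\rho>0$, then $-WR\le w\cdot x<c\le WR$, so $\phi\ne0$. Fact 2.4 and Lemmas 2.3 and 2.5 therefore give

$$\langle Q^*,M\rangle\ \ge\ \hat{\mathbb E}[q^*\rho g^-]\ \ge\ \mathbb E[q^*\rho g^-]-K\xi\ \ge\ \kappa\,\mathbb E[Z\rho\,\mathbb I\{t^*\ge1\}]-h-K\xi.$$

The penalty now absorbs the error in the second term:

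$$\nu\|Q\|_F^2-\frac\xi h\|Q\|_F\ \ge\ -\frac{\xi^2}{4\nu h^2}\ =\ -\frac h4.$$

Substituting into (3) and using $\xi\le K\xi\le h$, we obtain

$$\mathrm{Gap}(w)\ge\frac\kappa2\,\mathbb E\Big[Z\Big((1-\rho)\min\{r^2,1\}+\rho\,\mathbb I\{t^*\ge1\}\Big)\Big]-\frac{21}4h.\tag{4}$$

The expression multiplying $Z$ dominates the integrand of $\mathrm{err}(w)$:

- If $t_w>0$, then $\rho=0$ and $r=t_w-t^*$, so the two agree.
- If $t_w\le0$ and $t^*\ge1$, then $r=-t^*$, and both equal $1$.
- Otherwise the integrand of $\mathrm{err}(w)$ is zero.

It remains to account for $Z=0$. If $\|x\|\le R$ and $c>WR$, then $t_w,t^*<0$ and the integrand of $\mathrm{err}(w)$ vanishes. Also $\Pr[\|x\|>R]\le d/R^2=h$. So the expectation in (4) is at least $\mathrm{err}(w)-h$, which proves the lemma. ∎

### 3.2 Upper Bound on the Gap Function

**Lemma 3.4 (Gap Upper Bound).** *The iterates of Algorithm 1 satisfy $\frac1J\sum_{j=1}^J\mathrm{Gap}(w_j)\le h$.*

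*Proof.* Since $\|M_w\|_F\le1$, we have $\phi^\top Q_w\phi\le1/(2\nu)$. The weight in step 3 is thus at most $1+K^2/(2h^2)\le K^2/h^2$, and it vanishes when $\|x\|>R$. Hence $\|G_w\|\le\bar G$. Projection is nonexpansive, so

$$\|w_{j+1}-w^*\|^2\le\|w_j-w^*\|^2-2\alpha\,\mathrm{Gap}(w_j)+\alpha^2\bar G^2.$$

Summing over $j$ bounds the average gap by $W^2/(2\alpha J)+\alpha\bar G^2/2\le h$. ∎

### 3.3 Proof of Main Theorem

*Proof of Theorem 3.1(a).* On the event of Lemma 2.5, Lemmas 3.3 and 3.4 give

$$\frac1J\sum_{j=1}^J\mathrm{err}(w_j)\le\frac{14h}\kappa=\frac\epsilon{50}.$$

By Markov's inequality, a random iterate has error above $\epsilon$ with probability at most $0.02$. The event of Lemma 2.5 involves only nature's tuples, so this holds for every adversary. The running time is polynomial in $J$, $N$ and $(d+2)^k$, each of which is at most $(dW/(\kappa\epsilon))^{O(k)}$. ∎

**Remark 3.5 (SQ Implementation).** For i.i.d. labeled examples, replace $\hat{\mathbb E}$ by $\mathbb E$. Use entrywise queries to obtain $M_w$ within $\xi$ in Frobenius norm and $G_w$ within $h/W$ in Euclidean norm. The second term of (3) is now nonnegative. The fourth loses at most $\xi\|Q\|_F+K\xi$, which is absorbed as before, and the error in $G_w$ changes the gap by at most $2h$. Only constants change, and tolerance $(dW/(\kappa\epsilon))^{-O(k)}$ suffices. By Lemma D.1, this stage alone can reach accuracy $\lambda$. So once $d\ge1/\lambda$, the exponents in Theorems 3.1 and 3.2 differ by a factor $O(\log B)$.

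## 4 Conclusion

Powell's condition, together with a one-sided tail bound on the target, suffices to learn a censored neuron at any censoring rate. The running time is polynomial for fixed parameters. For bounded depth and $\lambda\le B^{-24}$, we determined its exponent in the SQ model up to a factor $\log B$.

Two questions remain. One is to close that logarithmic gap. The other is whether polynomial time is possible with no tail bound when $W$, $\kappa$ and $\lambda$ are all constants.

## References

[BH98] M. Buchinsky, J. Hahn. An alternative estimator for the censored quantile regression model. *Econometrica*, 1998.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[Buc94] M. Buchinsky. Changes in the U.S. wage structure 1963–1987: application of quantile regression. *Econometrica*, 1994.

[CH02] V. Chernozhukov, H. Hong. Three-step censored quantile regression and extramarital affairs. *JASA*, 2002.

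[CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS, 2020.

[CKST24] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024.

[CLKD26] G. Cao, S. Li, S. Karmalkar, J. Diakonikolas. Robust learning of a group DRO neuron. arXiv:2601.18115.

[DFT+15] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.

[DIKM26] I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.

[DKK+22] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC, 2022.

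[DKM26] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

[DKRS22] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for learning single neurons with Massart noise. NeurIPS, 2022.

[DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Tsybakov noise. arXiv, 2020.

[DPT21] I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. NeurIPS, 2021. arXiv:2109.04623.

[Fit97] B. Fitzenberger. A guide to censored quantile regressions. *Handbook of Statistics* 15, 1997.

[GKKT17] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[KT14] V. Kanade, J. Thaler. Distribution-independent reliable learning. COLT, 2014.

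[LKDD24] S. Li, S. Karmalkar, I. Diakonikolas, J. Diakonikolas. Learning a single neuron robustly to distributional shifts and adversarial label noise. NeurIPS, 2024.

[NW94] N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[Por03] S. Portnoy. Censored regression quantiles. *JASA*, 2003.

[Pow84] J. Powell. Least absolute deviations estimation for the censored regression model. *J. Econometrics*, 1984.

[Pow86] J. Powell. Censored regression quantiles. *J. Econometrics*, 1986.

[She11] A. Sherstov. The pattern matrix method. *SIAM J. Computing*, 2011.

[WZDD23] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning a single neuron via sharpness. ICML, 2023.

[Zhu18] Y. Zhu. Learning non-smooth models: instrumental variable quantile regressions and related problems. arXiv:1805.06855.

# Supplementary Material

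**Organization.** Appendix A reviews earlier work. Appendices B and C prove Lemmas 2.3 and 2.5. Appendix D completes Theorem 3.1, and Appendix E proves Theorem 3.2.

## A Related Work

**Censored Quantile Regression.** Iterated linear programming and local search for (1) have no global guarantee [Buc94, Fit97], and integer formulations [Zhu18] have no polynomial time bound. Multi-step estimators first select observations whose quantile is uncensored. They do so nonparametrically [BH98], or through an approximately correct model of the censoring probability [CH02]. Sequential methods such as [Por03] assume linearity over a range of quantiles. Our local steps are in the spirit of the multi-step estimators, and Algorithm 1 supplies the selection. We estimate Powell's parameter at the $N^{-1/2}$ rate, but do not claim to minimize (1) exactly.

**Learning Noisy Neurons.** The closest algorithm is that of [DPT21]. Under its condition on all halfspaces it is fully polynomial and needs no depth bound, so neither result contains the other. For unrestricted distributions, [DKRS22] proves superpolynomial SQ hardness of approximating the optimal loss under Massart noise. Theorem 3.2 concerns identifiable instances, and its exponent is nearly attained.

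If $t^*$ is bounded on both sides, one can also approximate the ReLU uniformly by a polynomial, as in [GKKT17]. That route yields an improper predictor and needs degree of order $B/(\kappa\epsilon)$, compared with our $\sqrt B\log(1/(\kappa\epsilon))$.

The margin assumption of [WZDD23, LKDD24] is essentially Powell's condition. Those papers and the follow-up [CLKD26] give constant-factor guarantees for the square loss, which do not imply consistency under quantile noise.

**Reweighting and Lower Bounds.** Besides [LKDD24], we borrow the following ideas.

- Squared polynomials were used as certificates within online gradient descent for noisy halfspaces in [DKTZ20, DKK+22]. The latter also proves an SQ lower bound whose exponent is logarithmic in the inverse bias. Recent work on robust classification [DKM26, DIKM26] treats log-concave and Gaussian marginals.
- Inverse-margin weights, like our $1/(h+u_w)$, appear in [CKMY20, CKST24].
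- One-sided Chebyshev approximation was used for reliable learning in [KT14].
- Turning a function without low-degree Fourier terms into a hard family follows [She11, DFT+15]. We use the polynomial designs of [NW94] for this.

## B The Target Reweighting

The Chebyshev polynomial $T_k$ has all its roots in $(-1,1)$ and satisfies $|T_k|\le1$ on $[-1,1]$. For $|a|\ge1$ it satisfies $|T_k(a)|\le(2|a|)^k$. On $[1,\infty)$ it is increasing, with $T_k(a)\ge\frac12(a+\sqrt{a^2-1})^k$.

*Proof of Lemma 2.3.* Write $B=B_k$, and define

$$P(t)=\frac{T_k(1+t/(2B))}{T_k(1+1/(2B))}.$$

Then $P(t)\ge1$ for $t\ge1$. The denominator is at least $\frac12(1+B^{-1/2})^k\ge\frac12\,2^{k/\sqrt B}$. For $t\le0$, the numerator has absolute value at most $\max\{1,(|t|/B)^k\}$. By the definition of $B_k$,

$$\mathbb E[P(t^*)^2\,\mathbb I\{t^*\le0\}]\le8\cdot4^{-k/\sqrt B}\le h.$$

All roots of $P$ are negative and $P(1)=1$. Hence $P(t)=\prod_{i=1}^k(\beta_it+1-\beta_i)$ with $\beta_i\in(0,1)$. Both $t^*$ and the constant $1$ are linear forms in $\bar z$ whose coefficient vectors have norm at most $\sqrt6\,WR$. The same then holds for each factor.

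Taking the tensor product of these vectors gives $P(t^*)=a\cdot\bar z^{\otimes k}$ with $\|a\|^2\le K$. Set $Q^*=aa^\top$. Then $q^*=P(t^*)^2$ where $\phi\ne0$, and $q^*=0$ elsewhere. ∎

## C Concentration

*Proof of Lemma 2.5.* All three functions vanish unless $Z=1$. When $Z=1$, we have $|r_w|\le2WR$, and $r_w$ and $\rho_w$ are Lipschitz in $w$ with constants $R$ and $R/h$. Also $\Lambda$ is $1$-Lipschitz with $\Lambda(0)=0$. So each function has norm at most $U=2WR$ and is $\ell$-Lipschitz in $w$, where $\ell=3WR^2/h$.

For i.i.d. Euclidean vectors $X_i$ of norm at most $U$, we have $\mathbb E\|\hat{\mathbb E}X-\mathbb EX\|\le U/\sqrt N$. The bounded differences inequality [BLM13] then gives

$$\Pr\big[\|\hat{\mathbb E}X-\mathbb EX\|>U(1+\sqrt{2a})/\sqrt N\big]\le e^{-a}.$$

Apply this on a $\xi/(4\ell)$-net of $\mathcal B(W)$ of size at most $(1+8W\ell/\xi)^d$. A union bound shows that $N_1=O(U^2d\,\xi^{-2}\log(W\ell/\xi))$ samples make every deviation on the net at most $\xi/2$, with probability at least $0.99$. Moving to the nearest net point changes a deviation by at most $\xi/2$. ∎

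## D From Prediction to Parameter Recovery

Assumption 2.2 is in force throughout this section.

**Lemma D.1.** *For every $w$, $\ \mathrm{err}(w)\ge\frac\lambda2\min\{\|w-w^*\|,\lambda\}^2$.*

*Proof.* Let $\delta$ be $w-w^*$ rescaled to norm $a=\min\{\|w-w^*\|,\lambda\}$. Since $\min\{z^2,1\}\ge z^2-|z|^3/2$ for real $z$,

$$\mathrm{err}(w)\ge\mathbb E[\min\{(\delta\cdot x)^2,1\}\,\mathbb I\{t^*\ge1\}]\ge\lambda a^2-a^3/2\ge\lambda a^2/2.\qquad∎$$

Put $a_0=\kappa\lambda^2/400$ and run Algorithm 1 with accuracy $\lambda a_0^2/2$. The hypothesis on $k$ in Theorem 3.1(b,c) permits this, at cost $N_0$. With probability at least $0.95$, the output $\tilde w$ satisfies

$$\|\tilde w-w^*\|\le a_0.\tag{5}$$

### D.1 Quantile Model

*Proof of Theorem 3.1(b).* Condition on (5). Let $\mathcal K$ be the ball of radius $a_0$ around $\tilde w$, and let $\mu=\kappa\lambda/2$. Starting from $w_1=\tilde w$, use one fresh sample per step to update

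$$w_{j+1}=\mathrm{Proj}_{\mathcal K}\Big(w_j-\frac{V(w_j)}{\mu j}\Big),\qquad V(w)=\mathbb I\{t_w>0\}\,s_w\,x.$$

Fix $w\in\mathcal K$ and put $\delta=w-w^*$, so that $\|\delta\|\le\lambda/2$. On $\{t_w>0\}$ we have $s_w=\mathbb I\{e\le\delta\cdot x\}-\tau$. This event contains $\{t^*\ge1,\ |\delta\cdot x|<1\}$. By (2),

$$\mathbb E[V(w)\cdot\delta]\ge\kappa\,\mathbb E\big[(\delta\cdot x)^2\,\mathbb I\{t^*\ge1,\ |\delta\cdot x|<1\}\big]\ge\kappa(\lambda\|\delta\|^2-\|\delta\|^3)\ge\mu\|\delta\|^2.$$

Also $\mathbb E\|V(w)\|^2\le d$. Since $w^*\in\mathcal K$, the quantities $D_j=\mathbb E\|w_j-w^*\|^2$ satisfy

$$D_{j+1}\le(1-2/j)D_j+d/(\mu j)^2.$$

The case $j=2$ gives $D_3\le d/(4\mu^2)$, and induction gives $D_j\le d/(\mu^2j)$ for all $j\ge3$. After $\lceil20d/(\mu\epsilon)^2\rceil$ steps, Markov's inequality gives accuracy $\epsilon$ with probability at least $0.95$. Each step takes $O(d)$ time. ∎

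### D.2 Massart Model

*Proof of Theorem 3.1(c).* Define the weights $\tilde\omega=\min\{(\tilde w\cdot x)_+,1\}$ and $\omega^*=\min\{(w^*\cdot x)_+,1\}$. Using the same sample, solve the linear program

$$\min_w F(w),\qquad F(w)=\hat{\mathbb E}[\tilde\omega\,|y-w\cdot x|].$$

We show that $w^*$ is its unique solution, again by comparison with target weights.

Let $\varsigma=-1$ on the samples that the adversary may corrupt, and $\varsigma=1$ on the rest. Moving from $w^*$ to $w^*+\delta$ changes $|y-w\cdot x|$ by at most $|\delta\cdot x|$ in absolute value. The change equals $|\delta\cdot x|$ if $\varsigma=1$ and $\omega^*>0$. Since $|\tilde\omega-\omega^*|\le|(\tilde w-w^*)\cdot x|$, Cauchy–Schwarz and (5) give

$$F(w^*+\delta)-F(w^*)\ge\hat{\mathbb E}[\omega^*\varsigma\,|\delta\cdot x|]-a_0\|\delta\|\,\|\hat{\mathbb E}xx^\top\|_{\rm op}.\tag{6}$$

For a unit vector $\theta$, Cauchy–Schwarz and Assumption 2.2 give $\mathbb E[|\theta\cdot x|\,\mathbb I\{t^*\ge1\}]\ge\lambda^2$. Hence $\mathbb E[\omega^*\varsigma\,|\theta\cdot x|]\ge2\kappa\lambda^2$. By symmetrization and the contraction principle [BLM13],

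$$\mathbb E\sup_{\|\theta\|\le1}(\mathbb E-\hat{\mathbb E})[\omega^*\varsigma\,|\theta\cdot x|]\le2\sqrt{d/N}.$$

If $N\ge4\cdot10^4d/(\kappa^2\lambda^4)$, then with probability at least $0.99$ the first term of (6) is at least $\kappa\lambda^2\|\delta\|$ for every $\delta$.

For the second term, note that $\mathbb E\|x\|^3\le d^{3/2}$. Splitting the samples at $\|x\|=d^{3/2}$ gives

$$\mathbb E\|\hat{\mathbb E}xx^\top\|_{\rm op}\le1+\frac{d^3}{\sqrt N}+\frac{\mathbb E\|x\|^3}{d^{3/2}}\le3\qquad\text{for }N\ge d^6.$$

So this norm is at most $300$ with probability at least $0.99$. The right side of (6) is then at least $\kappa\lambda^2\|\delta\|/4$, which is positive for $\delta\ne0$. Both requirements on $N$ fit within the budget $N_0$. ∎

## E Statistical Query Lower Bound

Let $m$ be a sufficiently large even integer, and let $b\ge16$ be a multiple of $4$. Split $v\in\{\pm1\}^{mb}$ into $b$ blocks of $m$ bits, and let $\sigma_j\in\mathbb Z$ be half the sum of block $j$. Define

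$$t(v)=2-\frac4b\sum_{j=1}^b\sigma_j^2,\qquad A=\{t>0\}.$$

Then $t\ge-m^2$, and on $A$ more than $b/2$ of the $\sigma_j$ vanish. Fourier expansions below are with respect to the uniform distribution on the cube.

### E.1 Extensions without Low-Degree Terms

**Lemma E.1 (One Block).** *Let $\vartheta=2^{-20}$. There is an absolute constant $c_1\in(0,1/2]$ such that, for all large even $m$, some function $\psi$ of $\sigma=\frac12\sum_{i\le m}v_i$ satisfies $|\psi(\sigma)-\mathbb I\{\sigma=0\}|\le\vartheta$ and has no Fourier terms of degree at most $c_1m$.*

*Proof.* Put $\psi_0(\sigma)=\frac1{2\pi}\int_{\vartheta\le|\omega|\le\pi}e^{\mathrm i\omega\sigma}d\omega$. This function is real and lies within $\vartheta/\pi$ of $\mathbb I\{\sigma=0\}$. We have

$$e^{\mathrm i\omega\sigma}=\prod_{i\le m}\big(\cos(\omega/2)+\mathrm i\,v_i\sin(\omega/2)\big).$$

So each Fourier coefficient of $\psi_0$ of degree at most $m/2$ has absolute value at most $\cos(\vartheta/2)^{m/2}$.

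There are at most $(e/c_1)^{c_1m}$ coefficients of degree at most $c_1m$. Choose $c_1$ so that $(e/c_1)^{c_1}\le\cos(\vartheta/2)^{-1/4}$. The low-degree part of $\psi_0$ is then bounded by $\cos(\vartheta/2)^{m/4}$, which is at most $\vartheta/2$ for large $m$. This part is symmetric in the bits, so it is a function of $\sigma$. Subtract it from $\psi_0$ to obtain $\psi$. ∎

**Lemma E.2 (Extension).** *Let $D=\lceil c_1mb/4\rceil$, and let $f$ be a function of $(\sigma_1,\dots,\sigma_b)$ on $A$ with $|f|\le1$. There is a function $\Psi$ on the cube, with no Fourier terms of degree below $D$, such that $\Psi=f$ on $A$ and $|\Psi|\le2\cdot4^{-b}$ off $A$.*

*Proof.* On functions $F$ of the block sums, define the operators

$$H_jF=\psi(\sigma_j)\,F|_{\sigma_j=0},\qquad V_j=\mathrm{Id}-H_j.$$

Operators for different $j$ commute. Each has norm at most $2$ with respect to $\|\cdot\|_\infty$. If $F$ is supported on $\{\sigma_j=0\}$, then $\|V_jF\|_\infty\le\vartheta\|F\|_\infty$. Put

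$$\mathcal L=\sum_{S\subseteq[b],\ |S|\le b/4}\ \prod_{j\in S}H_j\prod_{j\notin S}V_j.$$

Expanding $\prod_j(H_j+V_j)=\mathrm{Id}$ shows that $F-\mathcal LF$ is the corresponding sum over $|S|>b/4$. Each of its terms is $\prod_{j\in S}\psi(\sigma_j)$ times a function of the other blocks. Hence $F-\mathcal LF$ has no Fourier terms of degree below $D$.

Now let $F$ be supported on $A$. Split it into at most $2^b$ pieces according to the set $S_0=\{j:\sigma_j=0\}$, which has more than $b/2$ elements. Fix a piece and a set $S$ with $|S|\le b/4$, and apply first the operators $V_j$ with $j\in S_0\setminus S$. There are at least $b/4$ of them. Each contributes a factor $\vartheta$, because it preserves the support constraints in the other coordinates. The remaining operators contribute at most $2^b$. Summing over the pieces and over $S$ gives

$$\|\mathcal LF\|_\infty\le8^b\vartheta^{b/4}\|F\|_\infty=4^{-b}\|F\|_\infty.$$

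Extend $f$ by zero and set $F=\sum_{i\ge0}(\mathbb I_A\mathcal L)^if$. Then $F$ is supported on $A$, we have $\|F\|_\infty\le2$, and $F-\mathcal LF=f$ on $A$. Take $\Psi=F-\mathcal LF$. ∎

### E.2 Verifying Powell's Condition

**Lemma E.3.** *For $m\ge64$, every polynomial $F$ of degree at most $2$ on $\{\pm1\}^{mb}$ satisfies $\mathbb E[F^2\,\mathbb I\{t\ge1\}]\ge9m^{-3b}\,\mathbb EF^2$.*

*Proof.* Put $n=mb$, and let $v^S$ denote $v$ with the bits in $S$ flipped. For fixed $v$, the map $S\mapsto F(v^S)$ is a multilinear quadratic in the indicator vector of $S$. It has at most $n^2$ coefficients, each bounded by $4\max_{|S|\le2}|F(v^S)|$. Hence, for every $v$,

$$\mathbb EF^2\le\|F\|_\infty^2\le16n^4\sum_{|S|\le2}F(v^S)^2.$$

Let $A_0$ be the event that all block sums vanish, so that $\Pr[A_0]\ge(m+1)^{-b}\ge m^{-2b}$. For $v\in A_0$ and $|S|\le2$ we have $t(v^S)\ge2-16/b\ge1$. Multiply the display by $\mathbb I_{A_0}(v)$ and take expectations. Since flips preserve the uniform measure,

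$$m^{-2b}\,\mathbb EF^2\le16n^6\,\mathbb E[F^2\,\mathbb I\{t\ge1\}].$$

Finally, $144(mb)^6\le m^b$ for $m\ge64$ and $b\ge16$. ∎

### E.3 Proof of Theorem 3.2

Let $m$ be the largest even integer that is at most $\sqrt B$. Let $b$ be the largest multiple of $4$ with $m^{-3b}\ge\lambda$. Since $\lambda\le B^{-24}\le m^{-48}$, we have $b\ge16$. For large $B_0$, the degree $D$ of Lemma E.2 satisfies

$$4\le D\le mb,\qquad D=\Omega\big(\sqrt B\,\ln(1/\lambda)/\ln B\big).$$

**Covariates.** Fix any prime $p\ge mb$. Let $\zeta$ be an array of uniform random signs with $mb$ rows and $p$ columns. Index the columns by $\mathbb F_p$ and the rows by distinct elements of $\mathbb F_p$. Let the vector $3x$ list the constant $1$ and all products of two distinct entries of $\zeta$. Thus $d=1+\binom{mbp}2\le p^4$.

For a unit vector $\theta$ we have $\mathbb E(\theta\cdot x)^2=1/9$. Bonami's inequality states that $\mathbb EF^4\le81(\mathbb EF^2)^2$ for polynomials $F$ of degree at most $2$ on the cube [OD14]. It gives $\mathbb E(\theta\cdot x)^4\le1$, and so $\mathbb E|\theta\cdot x|^3\le1$.

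**Targets.** A *secret* is a polynomial $\pi$ over $\mathbb F_p$ of degree below $D$. It selects the bits $\zeta_\pi=(\zeta_{i,\pi(i)})_i$, one from each row. There are $p^D$ secrets, and any two share at most $D-1$ bits. We have

$$t(v)=2-m-\frac2b\sum_{\{i,i'\}\text{ in one block}}v_iv_{i'}.$$

Therefore $t(\zeta_\pi)=w_\pi\cdot x$ for a vector with $\|w_\pi\|^2\le9m^2+18m^2/b\le16B$. The vectors of distinct secrets differ by $6/b>2\lambda$ in some coordinate.

Apply Lemma E.3 to $\theta\cdot x$ with the unselected bits fixed, and then average over those bits. This gives $\mathbb E[xx^\top\mathbb I\{w_\pi\cdot x\ge1\}]\succeq m^{-3b}I\succeq\lambda I$, so Assumption 2.2 holds.

**Labels.** Let $\mathcal Y=\{2-4j/b:\ 0\le j<b/2\}$, which contains all positive values of $t$. Put $\beta=1/(100b)$, so that $\beta\ge2\cdot4^{-b}$. For $a\in\mathcal Y$, let $\Psi_a$ be the extension of $\mathbb I\{t=a\}-\beta$ given by Lemma E.2. Under the secret $\pi$, set

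$$\Pr[y=a\mid\zeta]=\beta+\Psi_a(\zeta_\pi)\qquad(a\in\mathcal Y),$$

and give the remaining probability to $y=0$.

If $w_\pi\cdot x>0$, then $y=w_\pi\cdot x$ with certainty. Otherwise each of the $b/2$ probabilities lies in $[0,2\beta]$, so $y=0$ with probability at least $0.99$. This is a Massart instance with $\eta=0.01$.

**Queries.** Let $\mathbb E_0$ refer to the law with the same covariates and with every $\Psi_a$ replaced by zero. For a query $f(x,y)$, put $f_a=f(x,a)-f(x,0)$. Then

$$\mathbb E_\pi f-\mathbb E_0f=\sum_{a\in\mathcal Y}\mathbb E[f_a\,\Psi_a(\zeta_\pi)].$$

For fixed $a$, the functions $\Psi_a(\zeta_\pi)$ have $L_2$ norm at most $1$. They are orthogonal for distinct secrets, because a common Fourier term would need $D$ common bits. Cauchy–Schwarz and Bessel's inequality give

$$\sum_\pi(\mathbb E_\pi f-\mathbb E_0f)^2\le|\mathcal Y|\sum_{a\in\mathcal Y}\mathbb Ef_a^2\le b^2.$$

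So $\mathbb E_0f$ is a valid answer for all but at most $b^2/\Delta^2$ secrets.

Let the oracle give this answer whenever it is valid. Fix the algorithm's random bits and consider the run in which every answer is $\mathbb E_0f$. This is the actual run for all but at most $n_qb^2/\Delta^2$ secrets, and its output is within $\lambda$ of at most one $w_\pi$. On a uniformly random secret, the success probability is therefore at most $(1+n_qb^2/\Delta^2)/p^D$. For this to be at least $1/2$, we need

$$n_q/\Delta^2\ \ge\ \frac{p^D}{4b^2}\ \ge\ p^{D-2}\ \ge\ d^{D/8}.\qquad∎$$

**Remark E.4.** Take $B=m^2$, $\lambda=m^{-48}$ and a prime $p\in[16m,32m]$. Then $b=16$ and $d=\Theta(m^4)$. The parameters $W$ and $1/\lambda$ are polynomial in $d$, while the SQ complexity is $2^{\Omega(d^{1/4})}$, as stated in Section 1.2.
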